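\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Optimal adaptive testing beyond three phases: limited capacity,
total infections and non-monotone transmission}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Testing and isolation can keep an epidemic below a prescribed threshold. For an SIR
model with non-increasing transmission rate and unlimited testing capacity, Acemoglu
et al.\ showed that the cheapest way to cap undetected infections is to wait, hold
them at the threshold, and stop at herd immunity. We extend this theorem in two
directions. First, we bound the testing rate and let detected cases count towards the
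threshold with any weight $\alpha\in[0,1]$. For smooth, non-increasing, log-concave
transmission rates (constants included), and when testing at full capacity is strictly
feasible, every optimal policy has at most five phases and is determined by one
switching time. Testing ends with a burst at full capacity if and only if $\alpha>0$.
For $\alpha=1$ this structure had been observed numerically. Second, in the original
problem we allow any bounded positive transmission rate. Testing only at the threshold
remains uniquely optimal if the initial wait and the later pauses in testing have
normalized lengths at most $\pi$ and $\pi/2$, respectively. Both constants are sharp.
\end{abstract}

\section{Introduction}

When tests are scarce, a health authority that relies on testing and isolation has to
decide when to spend them. \citet{acemoglu} posed this question as the minimization of
total testing in an SIR model, subject to a threshold $i_{\max}$ on undetected
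infections. Their answer is a most rapid approach path \citep{spence}: tests are used
only while infections sit at the threshold, at exactly the rate that keeps them there.
We call this the \emph{threshold policy}. Its optimality was established for constant
and for non-increasing transmission rates (their Theorems 1 and 2). The result assumes
that testing capacity is unlimited, that detected cases put no load on the health
system, and that transmission never rises.

In this paper, we first remove the assumptions on capacity and on detected cases. We
bound the testing rate and place the threshold on $i_u+\alpha i_d$, where $i_u$ and
$i_d$ are the undetected and detected infected fractions and $0\le\alpha\le1$. The case
$\alpha=1$ is the extended problem of \citet{acemoglu}. They found a five-phase policy
numerically and computed the best switching times among policies of that shape, without
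proving optimality among all policies. We prove that every optimal measurable policy
has at most five phases: no testing, full capacity, holding the threshold, full capacity,
no testing. The theorem requires that testing at full capacity be strictly feasible and
that the transmission rate be smooth, non-increasing and, if $\alpha>0$, log-concave.
The fourth phase is present exactly when $\alpha>0$. Thus holding the threshold until
testing can stop, which is optimal for $\alpha=0$, is suboptimal for every positive weight.

Our second result returns to $\alpha=0$ and unlimited capacity, and drops the monotonicity
of the transmission rate. The threshold policy may then pause and resume several times,
as successive waves arrive. We show that it is the unique optimum provided that its
initial wait and its pauses are not too long, in an explicit sense. The condition covers
all non-increasing rates, so the two earlier theorems are special cases. Counterexamples
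show that neither constant in the condition can be increased.

Our work belongs to a literature on the exact solution of SIR control problems.
\citet{miclo} proved the optimality of the analogous ``filling the box'' policy for
lockdowns, and \citet{molina} solved the dual problem of minimizing the peak under a
budget. \citet{avram} and \citet{freddi} treated bounded lockdown intensity, which can
force action before the threshold is reached, as in our second phase. \citet{alutto}
extended filling the box to transmission rates that depend on the epidemic state, and
gave a numerical counterexample when their monotonicity assumptions fail. \citet{she}
studied the threshold policy under parameter and measurement errors. A final period of
strongest intervention also appears in \citet{morris} and \citet{balderrama}, for
different problems: minimizing the peak with an intervention of fixed duration, and
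minimizing the final size. These results concern two-dimensional epidemic models without
exogenous changes in transmission, in which the control acts directly on the derivative of
the capped quantity. For $\alpha>0$ our state is three-dimensional, and for $\alpha=1$
testing acts only on the second derivative. To our knowledge, neither of our two theorems
has been proved before.

\section{Results}

\subsection{Optimal testing with limited capacity and detected cases}\label{sec:five}

We use the model of \citet{acemoglu}, including detection through symptoms:
\begin{equation}\label{eq:model}
\begin{aligned}
\frac{ds}{dt}&=-\beta(t)\,s\,i_u,\\
\frac{di_u}{dt}&=\beta(t)\,s\,i_u-\big(\gamma+\kappa+\eta\theta(t)\big)i_u,\\
\frac{di_d}{dt}&=\big(\kappa+\eta\theta(t)\big)i_u-\gamma i_d .
\end{aligned}
\end{equation}
Here $s$ is the susceptible fraction, $\gamma>0$ the recovery rate, $\kappa\ge0$ the rate
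of detection through symptoms, $\eta>0$ the sensitivity of the test and $\theta(t)$ the
testing rate. The transmission rate $\beta$ is positive, bounded and measurable.
Initially $s(0)=s_0>0$, $i_u(0)=i_0>0$ and $i_d(0)=0$, with $s_0+i_0\le1$. A policy is a
locally integrable function $\theta\ge0$, defined up to null sets. For $\alpha\in[0,1]$
and $\theta_{\max}\in(0,\infty]$, the problem is
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{0\le\theta(\cdot)\le\theta_{\max}}&\quad\int_0^\infty\theta(t)\,dt\\
\text{subject to}&\quad c(t):=i_u(t)+\alpha\, i_d(t)\le i_{\max}\quad\text{for all }t\ge0 .
\end{aligned}
\end{equation}
We call $c$ the \emph{load}, and a policy \emph{feasible} if it satisfies the constraints.
Throughout the paper we assume that $i_0<i_{\max}$ and that $\theta\equiv0$ is not feasible.

When $\theta_{\max}<\infty$, define the latest time at which testing can start,
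\[
t^*=\sup\big\{a\ge0:\ \theta_{\max}\mathbf 1_{[a,\infty)}\text{ is feasible}\big\}.
\]
The rate $\theta_{\rm hold}$ that keeps the load at the threshold is given by
\begin{equation}\label{eq:hold}
\eta\,\theta_{\rm hold}=
\begin{cases}
\dfrac{\beta s-\gamma i_{\max}/i_u}{1-\alpha}-\kappa, & \alpha<1,\\[2ex]
\beta(s-i_u)-\gamma-\kappa+\dot\beta/\beta, & \alpha=1.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:five}
Let $\alpha\in[0,1]$ and $\theta_{\max}<\infty$, and suppose that
$\theta\equiv\theta_{\max}$ keeps $c(t)<i_{\max}$ for all $t$. Let $\beta$ be of class
$C^2$, non-increasing and, if $\alpha>0$, log-concave. Then problem \eqref{eq:problem}
has a solution. For every solution there are times
$0\le t_A\le t_B\le t_C\le t_D<\infty$ such that:
\begin{enumerate}
\item On $[0,t_A)$, $\theta=0$.
\item On $[t_A,t_B)$, $\theta=\theta_{\max}$.
\item On $[t_B,t_C)$, $\theta=\theta_{\rm hold}$ and $c=i_{\max}$.
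\item On $[t_C,t_D)$, $\theta=\theta_{\max}$.
\item On $[t_D,\infty)$, $\theta=0$. The time $t_D$ is the first at which testing can be
stopped for good without violating the threshold.
\end{enumerate}
These times have the following properties.
\begin{enumerate}
\item[(a)] Either $t_A=t^*$ and $t_B$ is the unique time at which the load under
$\theta_{\max}\mathbf 1_{[t^*,\infty)}$ equals $i_{\max}$, or the policy is a
\emph{single burst}, meaning that $t_A=t_B=t_C\le t^*$ and $c<i_{\max}$ on $[0,t_D]$.
\item[(b)] If $\alpha=0$, the first alternative holds, $t_B<t_C=t_D$ and
$\beta(t_D)s(t_D)=\gamma+\kappa$. The solution is unique.
\item[(c)] If $\alpha>0$, then $t_C<t_D$ and $c(t_D)<i_{\max}$. After $t_D$ the load
returns to $i_{\max}$ exactly once.
\end{enumerate}
\end{theorem}

By (a) and the description of $t_D$, an optimal policy is determined by $t_C$ alone.
Problem \eqref{eq:problem} is therefore a minimization over one real variable. The
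assumption on $\theta_{\max}$ excludes only infeasible problems and one borderline case,
because $\theta\equiv\theta_{\max}$ minimizes the peak load (Lemma~\ref{lem:compare} in
Materials and Methods). If $\alpha=\kappa=0$ and
$\eta\theta_{\max}\ge\beta(0)s_0-\gamma$, then $t_A=t_B$ and we recover the three phases
of \citet{acemoglu}.

Both alternatives in (a) occur, and five phases can be necessary.

\begin{proposition}\label{prop:both}
In the setting of Theorem~\ref{thm:five}, let $\alpha=1$ and let $\beta$ be constant.
\begin{enumerate}
\item If $0<\beta s_0-\gamma-\kappa<\eta\theta_{\max}$ and $i_{\max}$ is small enough,
independently of $i_0$, then every solution has $0<t_A<t_B<t_C<t_D$.
\item If $i_{\max}$ is close enough to the peak load of the epidemic without testing, all
other data being fixed, then every solution is a single burst.
\end{enumerate}
\end{proposition}

In the second case testing ends before the threshold is ever reached. The optimum then
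lies outside the family considered by \citet{acemoglu}, in which the first period at full
capacity ends at the threshold.

\subsection{Non-monotone transmission rates}\label{sec:seasonal}

Now let $\alpha=0$ and $\theta_{\max}=\infty$. The threshold policy is
\begin{equation}\label{eq:threshold}
\eta\,\theta^\dagger(t)=
\begin{cases}
\beta(t)s^\dagger(t)-\gamma-\kappa, & i_u^\dagger(t)=i_{\max},\\
0, & i_u^\dagger(t)<i_{\max},
\end{cases}
\end{equation}
where $\dagger$ marks its trajectory. It is well defined and feasible for every positive
bounded measurable $\beta$ (Section~\ref{sec:reflection}). Let $t_1$ be the first time at
which $i_u^\dagger=i_{\max}$. A \emph{pause} is a bounded interval $(r_1,r_2)$ such that
$i_u^\dagger<i_{\max}$ inside and $i_u^\dagger=i_{\max}$ at both ends. We measure time
intervals by the normalized length
\[
L(r_1,r_2)=\sqrt{s_0\,i_{\max}}\int_{r_1}^{r_2}\beta(t)\,dt .
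\]

\begin{theorem}\label{thm:seasonal}
Let $\alpha=0$ and $\theta_{\max}=\infty$, and let $\beta$ be positive, bounded and
measurable. Suppose that
\begin{enumerate}
\item[(i)] $L(0,t_1)\le\pi$, or $\beta$ is non-increasing on $[0,t_1)$; and
\item[(ii)] $L(r_1,r_2)\le\pi/2$ for every pause $(r_1,r_2)$.
\end{enumerate}
Then $\theta^\dagger$ is the unique solution of problem \eqref{eq:problem}, and every
feasible $\theta$ satisfies $\int_0^t\theta\ge\int_0^t\theta^\dagger$ for all $t\ge0$.
If either $\pi$ or $\pi/2$ is replaced by a larger number, $\theta^\dagger$ need not be
optimal.
\end{theorem}

The number of pauses is unrestricted, and the conditions can be checked on the single
trajectory of $\theta^\dagger$. Three cases are worth recording; they are verified in
Section~\ref{sec:cases}.
\begin{itemize}
\item If $\beta$ is non-increasing, there are no pauses. Hence
Theorem~\ref{thm:seasonal} contains Theorems 1 and 2 of \citet{acemoglu}.
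\item If $\beta$ has period $P$, no pause lasts longer than $P$. Hence (ii) holds whenever
$L(0,P)\le\pi/2$.
\item Take $\gamma=1/14$, $\kappa=0.04$, $i_0=1-s_0=0.001$ and $i_{\max}=0.02$, as in the
simulations of \citet{acemoglu}, with time in days. Then (i) holds for every
$\beta(\cdot)\ge0.2$.
\end{itemize}

\section{Discussion}

Theorem~\ref{thm:five} shows that ending at the threshold is special to $\alpha=0$. The
final burst has a simple interpretation. A person who tests positive stops transmitting at
once, but for $\alpha>0$ still contributes to the load until recovery. Part of the benefit
of a test is therefore delayed, and the last tests are best performed before the last peak.

Theorem~\ref{thm:seasonal} concerns a different reason for testing early. Extra tests
preserve susceptible individuals, which raises infections later. If the threshold stays
slack for long enough, this rebound can leave fewer susceptibles than the threshold policy
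does, and a subsequent wave becomes cheaper to contain. Conditions (i) and (ii) say that
there is not enough time for this to happen.

The results have limits. For $\alpha>0$ we prove neither uniqueness of $t_C$ nor a closed
formula for it, and we do not treat rising transmission rates. The conditions of
Theorem~\ref{thm:seasonal} are sufficient and their constants are sharp over the class of
bounded rates, but we do not claim that they are necessary for a given $\beta$. Finally,
the state and the parameters are assumed known.

\section{Materials and Methods}

\subsection{Notation and elementary facts}

In the proofs we write
\[
m=i_{\max},\quad u=\eta\theta,\quad \bar u=\eta\theta_{\max},\quad
\Gamma=\gamma+\kappa,\quad \rho=\beta s,\quad y=\beta i_u,\quad i=i_u+i_d,
\]
and $\omega=-\dot\beta/\beta$ when $\beta$ is differentiable. We refer to $u$ as the policy
and to $\int u\,dt$ as its cost. Then $c=(1-\alpha)i_u+\alpha i$, and
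\begin{equation}\label{eq:load}
\frac{di}{dt}=\rho i_u-\gamma i,\qquad \dot c=g_u-\gamma c,\qquad
\text{where } g_v:=\big(\rho-(1-\alpha)(\kappa+v)\big)i_u .
\end{equation}
Under any policy, $s$ and $i_u$ stay positive. Since $d(s+i)/dt=-\gamma i$, the Lipschitz
function $i$ is integrable, so $i(t)\to0$. If $\beta$ is non-increasing, then $\rho$ is
strictly decreasing and $\omega\ge0$. Log-concavity of $\beta$ means that $\dot\omega\ge0$.

\begin{definition}
For a feasible policy, $t$ is a \emph{contact time} if $c(t)=m$. It is \emph{safe} if the
policy remains feasible when it is replaced by zero on $[t,\infty)$.
\end{definition}

We use the standard fact that a linear differential system with non-negative off-diagonal
coefficients, forcing and initial data has a non-negative solution. Such systems are
called cooperative \citep{smith}.

\subsection{The infection clock}

It is convenient to compare policies at equal values of $s$. Put $\tau=\log(s_0/s)$, so
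that $\dot\tau=y>0$. Time changes of this kind are classical; see \citet{niazi} for an
application to testing. With $b=1/\beta$ and primes denoting $d/d\tau$, the model becomes
\begin{equation}\label{eq:clock}
i_u'=s-(\Gamma+u)\,b(t),\qquad t'=\frac{b(t)}{i_u},\qquad i'=s-\gamma\, i\,t',
\qquad s=s_0e^{-\tau},
\end{equation}
and the cost is $\int u\,t'\,d\tau$.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\beta$ be $C^1$ and non-increasing. Let two policies satisfy $u\le\tilde u$ as
functions of $\tau$, wherever both are defined. Then every value of $\tau$ reached under
$\tilde u$ is reached under $u$, with $t(\tau)\le\tilde t(\tau)$ and
$c(\tau)\ge\tilde c(\tau)$. The last inequality is strict if $u\ne\tilde u$ on a subset of
$[0,\tau]$ of positive measure.
\end{lemma}

This lemma and the results of Section 2 are proved in the Supplementary Materials.

\subsection{Construction of the threshold policy}\label{sec:reflection}

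For $\alpha=0$, we define the threshold policy by reflecting $\log i_u$ at $\log m$
\citep{skorokhod}:
\[
\begin{gathered}
E(t)=\log\frac{i_0}{m}+\int_0^t(\beta s^\dagger-\Gamma),\qquad
U^\dagger(t)=\max_{r\le t}E(r)^+,\\
i_u^\dagger=m\,e^{E-U^\dagger},\qquad
s^\dagger(t)=s_0\exp\Big(-\int_0^t\beta i_u^\dagger\Big).
\end{gathered}
\]
This is a Lipschitz fixed-point equation of Volterra type for $s^\dagger$, so Picard
iteration gives a unique solution. The function $U^\dagger$ is Lipschitz, non-decreasing,
and constant on intervals where $i_u^\dagger<m$. The derivative of $i_u^\dagger$ vanishes
almost everywhere on $\{i_u^\dagger=m\}$, so $u^\dagger=\dot U^\dagger$ satisfies
\eqref{eq:threshold} almost everywhere. Conversely, a feasible policy that vanishes outside
its contact times satisfies the displayed equations, and hence equals $u^\dagger$. The cost
is finite, since $u^\dagger\le\beta s^\dagger i_u^\dagger/m=-\dot s^\dagger/m$.

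\clearpage
\appendix
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\thesection}{S}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplementary Materials}

\subsection{Proof of Lemma~\ref{lem:compare}}

On the common range of $\tau$, put $X=i_u-\tilde i_u$ and $Y=\tilde t-t$. Since $b$ is
$C^1$ and non-decreasing, $b(\tilde t)-b(t)=DY$ for a locally bounded function $D\ge0$.
By \eqref{eq:clock},
\[
X'=(\Gamma+u)DY+(\tilde u-u)\,b(\tilde t),\qquad
Y'=\frac{b(t)}{i_u\tilde i_u}X+\frac{D}{\tilde i_u}Y,\qquad X(0)=Y(0)=0.
\]
This system is cooperative, so $X$, $Y$ and $Y'$ are non-negative. Moreover, $X$ and $Y'$
are positive once the policies have differed on a set of positive measure. The equation
\[
(i-\tilde i)'=-\gamma t'\,(i-\tilde i)+\gamma\,\tilde i\,Y'
\]
gives the same two conclusions for $i-\tilde i$, and hence for $c-\tilde c$. If the range of
$\tau$ under $u$ ended first, $t$ would tend to infinity there while $\tilde t$ stayed
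bounded, contradicting $Y\ge0$. \qed

\subsection{Optimal testing policy: proof of Theorem~\ref{thm:five}}

The assumptions of Theorem~\ref{thm:five} are in force in this section. We prove existence,
study the two extreme testing rates at a contact time, and construct a switching function.
These lemmas then fix the order of the phases.

\begin{lemma}\label{lem:exist}
An optimal policy exists. Under any policy of finite cost there is a time $T$ with
\begin{equation}\label{eq:end}
\rho(T)<\Gamma,\qquad i(T)<m,\qquad \Gamma i_u(T)<\gamma m .
\end{equation}
Whenever \eqref{eq:end} holds, $c<m$ on $[T,\infty)$ regardless of later testing.
\end{lemma}

\begin{proof}
We first exhibit a feasible policy of finite cost. Under $u\equiv\bar u$ we have $c<m$ and
$i\to0$. In particular $i_u$ cannot be non-decreasing forever, so there is a time $t_0$ with
\begin{equation}\label{eq:t0}
\rho(t_0)<\Gamma+\bar u,\qquad i(t_0)<m,\qquad \beta(0)i_u(t_0)<\gamma m .
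\end{equation}
From $t_0$ on, use $u=(\rho-\Gamma)^+\le\bar u$. Then $i_u$ is non-increasing, so
$di/dt<\gamma(m-i)$ and $c\le i<m$. While $\rho>\Gamma$ we have
$\dot s\le-\Gamma i_u(t_0)$, so testing ends in finite time.

A minimizing sequence has a subsequence that converges weakly-$*$ in $L^\infty(0,\infty)$
and whose trajectories, being equi-Lipschitz, converge locally uniformly. Since
\eqref{eq:model} is affine in the control, the limits solve \eqref{eq:model}. The limit
policy is feasible, and its cost on each bounded interval is at most the infimum. It is
therefore optimal.

If the cost is finite and $\rho\ge\Gamma$ at all times, then $i_u\ge i_0\exp(-\int u)$,
contradicting $i\to0$. So \eqref{eq:end} holds for large $T$. After such a time $i_u$
decreases, so again $di/dt<\gamma(m-i)$ and $c\le i<m$.
\end{proof}

The next lemma says that a policy which stops testing at the threshold never needs to resume.

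\begin{lemma}\label{lem:release}
Let $t$ be a contact time of a feasible policy that vanishes on some interval
$(t,t+\delta)$. Then $g_0(t)=\gamma m$. If there is no testing after $t$, then $c<m$ on
$(t,\infty)$. In particular, $t$ is safe.
\end{lemma}

\begin{proof}
Note that $t>0$. We have $\dot c\le g_0-\gamma c$ before $t$, with equality just after $t$,
and $g_0$ is continuous. Since $c$ has a maximum at $t$, it follows that $g_0(t)=\gamma m$.
If $\alpha=0$, this reads $\rho(t)=\Gamma$, and $i_u$ is strictly decreasing afterwards.

Let $\alpha>0$, put $\kappa_0=(1-\alpha)\kappa$, and follow the trajectory without testing.
Along it $\dot\rho=-\rho(y+\omega)$ and $\dot y=y(\rho-\Gamma-\omega)$. As long as
$\rho>\kappa_0$, that is, as long as $g_0>0$,
\begin{equation}\label{eq:F}
F:=\frac{\dot g_0}{g_0}=\rho-\Gamma-(y+\omega)\frac{\rho}{\rho-\kappa_0}.
\end{equation}
At a zero of $F$ we have $\rho-\Gamma\ge y+\omega$, and hence $\dot y\ge y^2>0$. In addition
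$\dot\rho<0$, $\dot\omega\ge0$, and $\rho/(\rho-\kappa_0)$ is non-decreasing in time. Thus
\begin{equation}\label{eq:cross}
F=0\quad\Longrightarrow\quad\dot F<0 .
\end{equation}
Since $\dot c(t+)=0$, feasibility requires $\dot g_0(t+)=\ddot c(t+)\le0$, so $F(t)\le0$.
By \eqref{eq:cross}, $F<0$ after $t$ for as long as $\rho>\kappa_0$. Once
$\rho\le\kappa_0$, we have $g_0\le0$ forever. Therefore $g_0<\gamma m$ on $(t,\infty)$, and
\eqref{eq:load} gives $c<m$ there.
\end{proof}

Testing at full capacity also takes the load away from the threshold for good.

\begin{lemma}\label{lem:full}
Let $t$ be a contact time of a feasible policy. If the policy is replaced by $\bar u$ after
$t$, then $c<m$ on $(t,\infty)$.
\end{lemma}

\begin{proof}
Since $\dot c\ge g_{\bar u}-\gamma c$, feasibility after $t$ forces
$g_{\bar u}(t)\le\gamma m$. Suppose that $\rho(t)>\Gamma+\bar u$. Then $i_u$ is increasing on
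$[0,t]$, and $i_d(0)=0$ gives $\gamma i_d(t)\le(\kappa+\bar u)i_u(t)$. At time $t$ we would
then have
\[
g_{\bar u}-\gamma c=(\rho-\Gamma-\bar u)i_u+\alpha\big((\kappa+\bar u)i_u-\gamma i_d\big)>0,
\]
a contradiction. Hence $\rho(t)\le\Gamma+\bar u$. Under $\bar u$, both $i_u$ and
$\rho-(1-\alpha)(\kappa+\bar u)$ then decrease strictly after $t$. Their product
$g_{\bar u}$ is thus either non-positive or smaller than $g_{\bar u}(t)$. In both cases
$g_{\bar u}<\gamma m$, and \eqref{eq:load} gives the claim.
\end{proof}

From now on, fix an optimal policy $u$ and a time $T$ satisfying \eqref{eq:end}. By
optimality $u=0$ after $T$. The set $Z$ of contact times is a compact subset of $(0,T)$. We
derive first-order conditions by the separation argument of \citet{dm}. Taking variations in
the infection clock makes the adjoint system cooperative, which determines the sign of the
switching function.

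\begin{lemma}\label{lem:adjoint}
There are a finite measure $\mu\ge0$, non-zero and supported in $Z$, and right-continuous
functions $p,h,\lambda$ of bounded variation on $[0,T]$ such that, with
$\Phi=\bar u\,(p-1)^+$,
\begin{equation}\label{eq:adjoint}
\begin{aligned}
dp&=\big[(\rho-\Gamma)p-h-\gamma\lambda i-\Phi\big]dt-(1-\alpha)i_u\,d\mu,\\
dh&=-\omega\big[\Gamma p+h+\gamma\lambda i+\Phi\big]dt,\\
d\lambda&=\gamma\lambda\,dt-\alpha\,d\mu .
\end{aligned}
\end{equation}
Almost everywhere, $u=0$ where $p<1$ and $u=\bar u$ where $p>1$. With
$t_E=\max\operatorname{supp}\mu$, the three functions vanish on $[t_E,T]$, while $p>0$ and
$\lambda\ge0$ on $[0,t_E)$.
\end{lemma}

\begin{proof}
\emph{Variations.} Regard $u$ as a function of $\tau\in[0,\tau(T)]$. Take any measurable $v$
on this interval with values in $[0,\bar u]$, and put $w=v-u$. For small $\epsilon>0$, the
control $u+\epsilon w$ produces a solution of \eqref{eq:clock} on the whole interval, with
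$i_u>0$ and with an endpoint satisfying the open conditions \eqref{eq:end}. Continued by
zero, it defines a policy, which is feasible if its load is at most $m$ on $[0,\tau(T)]$.

The solution is differentiable in $\epsilon$, uniformly in $\tau$. Let $x$, $\vartheta$ and
$j$ be the derivatives at $\epsilon=0$ of $\log i_u$, $t$ and $i$, taken at fixed $\tau$. We
linearize \eqref{eq:clock} and express the result in the time variable of the optimal
trajectory:
\begin{equation}\label{eq:linear}
\dot x=-(\rho-\Gamma-u)x-(\Gamma+u)\omega\vartheta-w,\qquad
\dot\vartheta=\omega\vartheta-x,\qquad
\frac{dj}{dt}=-\gamma j-\gamma i\dot\vartheta,
\end{equation}
with zero initial values. The derivatives of the cost and of the load are
\[
J_v=\int_0^T(w+u\dot\vartheta)\,dt,\qquad c_v=(1-\alpha)i_ux+\alpha j .
\]
Both are affine in $v$.

\emph{Separation.} No $v$ can satisfy both $J_v<0$ and $c+c_v<m$ on $[0,T]$. Otherwise, for
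small $\epsilon$, the perturbed load $(1-\epsilon)c+\epsilon(c+c_v)+o(\epsilon)$ would be
below $m$ and the cost would be lower. Hence the convex set $\{(J_v,\,c-m+c_v)\}$ is disjoint
from the open negative cone of $\mathbb R\times C[0,T]$. The Hahn--Banach and Riesz theorems
give a number $\nu\ge0$ and a finite measure $\mu\ge0$, not both zero, such that
$\nu J_v+\int(c-m+c_v)\,d\mu\ge0$ for all $v$. Taking $v=u$ shows that $\mu$ is supported in
$Z$. Thus $\nu J_v+\int c_v\,d\mu\ge0$ for all $v$.

\emph{Adjoint system.} Let $(p,h,\lambda)$ vanish at $T$ and solve the linear system obtained
from \eqref{eq:adjoint} by putting $\Phi=u(p-\nu)$. By \eqref{eq:linear},
\[
d(px-h\vartheta+\lambda j)=-(pw+\nu u\dot\vartheta)\,dt-c_v\,d\mu .
\]
The function on the left vanishes at $0$ and at $T$. Integration gives
\[
\int_0^T(\nu-p)(v-u)\,dt=\nu J_v+\int c_v\,d\mu\ge0\qquad\text{for all }v .
\]
So, almost everywhere, $u=0$ where $p<\nu$ and $u=\bar u$ where $p>\nu$. In particular
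$\Phi=\bar u(p-\nu)^+\ge0$.

\emph{Signs.} With this expression for $\Phi$, and away from the support of $\mu$, system
\eqref{eq:adjoint} is a Lipschitz differential equation that has zero as a solution. If
$\mu=0$, we would get $p\equiv0<\nu$ and $u\equiv0$, which is infeasible. So $\mu\neq0$, and
the three functions vanish on $[t_E,T]$. Next,
\[
\lambda(t)=\alpha\int_{(t,T]}e^{-\gamma(r-t)}\,d\mu(r)\ge0 .
\]
Read backwards in time, the equations for $(p,h)$ have off-diagonal coefficients $1$ and
$\omega\Gamma$, and non-negative forcing. Hence $p,h\ge0$. For $t<t_E$, the forcing
$\gamma\lambda i\,dt+(1-\alpha)i_u\,d\mu$ of $p$ gives positive mass to $(t,t_E]$, for every
$\alpha\in[0,1]$. Thus $p>0$ on $[0,t_E)$. If $\nu$ were zero, we would have $u=\bar u$ on
$[0,t_E]$ and $c(t_E)=m$, contrary to the assumption on $\theta_{\max}$. We may therefore
normalize $\nu=1$.
\end{proof}

The key property is that, between contacts, $p$ is strictly concave in the infection clock.

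\begin{lemma}\label{lem:concave}
On any open interval in $(0,t_E)\setminus Z$, the function $p$ is $C^1$ and $\dot p/y$ is
strictly decreasing. In particular, $p$ first increases strictly and then decreases strictly
on that interval, where either part may be absent.
\end{lemma}

\begin{proof}
On the interval $\mu$ vanishes, so $\dot p=(\rho-\Gamma)p-h-\gamma\lambda i-\Phi$ is
Lipschitz. Equations \eqref{eq:load} and \eqref{eq:adjoint} give
\[
\dot h=-\omega(\rho p-\dot p),\qquad \frac{d(\lambda i)}{dt}=\lambda sy .
\]
Moreover $\dot\Phi=u\dot p$ almost everywhere, because $\dot p=0$ almost everywhere on
$\{p=1\}$. Using $\dot\rho=-\rho(y+\omega)$, we obtain
\[
\ddot p=(\rho-\Gamma-u-\omega)\dot p-y(\rho p+\gamma\lambda s).
\]
Since $\dot y/y=\rho-\Gamma-u-\omega$, this says that
$\frac{d}{dt}(\dot p/y)=-(\rho p+\gamma\lambda s)<0$ almost everywhere.
\end{proof}

Let $t_D$ be the smallest time after which $u=0$ almost everywhere. Then $0<t_D\le t_E$.
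The time $t_D$ is safe. No earlier time is safe, since stopping there would lower the cost.

\begin{lemma}\label{lem:phases}
The policy $u$ has the five phases of Theorem~\ref{thm:five} and satisfies (a), except that
for a single burst we only assert $c<m$ on $[0,t_D)$.
\end{lemma}

\begin{proof}
Let $(r_1,r_2)$ be a connected component of $(0,t_D)\setminus Z$. By
Lemma~\ref{lem:concave}, within this component $\{p>1\}$ is an interval, possibly empty,
and $p=1$ at no more than two points. Suppose that the interval is non-empty and ends before
$r_2$. Then $p(r_2-)<1$, and $u=0$ just before $r_2$. The definition of $t_D$ gives
$r_2<t_D$, so $r_2\in Z$. The jumps of $p$ are non-positive and $p$ is right-continuous, so
$p<1$ and $u=0$ just after $r_2$ as well. By Lemma~\ref{lem:release}, $r_2$ is safe, which
is impossible. We conclude that on each component $u$ is first $0$ and then $\bar u$, where
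either part may be absent.

If $(0,t_D)$ contains no contact time, then $u=\bar u\mathbf 1_{[t_A,t_D)}$ for some
$t_A<t_D$, and we put $t_B=t_C=t_A$. By Lemma~\ref{lem:compare} the policy
$\bar u\mathbf 1_{[t_A,\infty)}$ is feasible, so $t_A\le t^*$.

Otherwise let $t_B<t_D$ be the first contact time. The component $(0,t_B)$ gives phases 1
and 2, and defines $t_A$. Any other component $(r_1,r_2)$ starts at a contact time that is
not safe. By Lemma~\ref{lem:release} it has no initial part without testing, so $u=\bar u$
throughout. Lemma~\ref{lem:full} then gives $c(r_2)<m$, which forces $r_2=t_D$. There is thus
at most one other component. Call it $(t_C,t_D)$, and put $t_C=t_D$ if there is none.

On $[t_B,t_C]$ we have $c=m$, so $g_u=\gamma m$ almost everywhere. For $\alpha<1$ this is
\eqref{eq:hold}. For $\alpha=1$ it says that $\rho i_u$ is constant, and logarithmic
differentiation gives \eqref{eq:hold}.

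It remains to identify $t_A$. By Lemma~\ref{lem:full}, $\bar u\mathbf 1_{[t_A,\infty)}$ is
feasible and has $t_B$ as its only contact time. Let $a>t_A$. If $t_A<t_B$, the strict part
of Lemma~\ref{lem:compare} shows that the load under $\bar u\mathbf 1_{[a,\infty)}$ exceeds
$m$ at the clock value $\tau(t_B)$. If $t_A=t_B$, feasibility of
$\bar u\mathbf 1_{[a,\infty)}$ would make $t_B$ safe, by Lemma~\ref{lem:release}. So no
later start is feasible, and $t_A=t^*$.
\end{proof}

Finally, we determine how testing ends.

\begin{lemma}\label{lem:last}
We have $c(t_D)=m$ if $\alpha=0$, and $c(t_D)<m$ if $\alpha>0$. In both cases $t_E$ is the
only contact time in $[t_D,\infty)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:release}, the first contact time in $[t_D,\infty)$ is also the last, so it
is $t_E$. The same lemma gives $g_0=\gamma c$ at $t_E$, which can be written as
\begin{equation}\label{eq:tangent}
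(1-\alpha)(\rho-\Gamma)i_u+\alpha(\rho i_u-\gamma i)=0\qquad\text{at }t_E .
\end{equation}
Put $\mu_E=\mu(\{t_E\})$. By \eqref{eq:adjoint},
\[
p(t_E-)=(1-\alpha)i_u(t_E)\mu_E,\qquad \lambda(t_E-)=\alpha\mu_E,\qquad h(t_E-)=0 .
\]
Together with \eqref{eq:tangent}, this shows that as $t\uparrow t_E$ the coefficient of $dt$
in the equation for $p$ tends to
\begin{equation}\label{eq:drift}
-\alpha\,\rho(t_E)\,i_u(t_E)\,\mu_E-\Phi(t_E-).
\end{equation}

Let $\alpha=0$ and suppose that $c(t_D)<m$. Then $t_D<t_E$, and some interval
$(t_D-\delta,t_E)$ contains no contact time. On $(t_D,t_E)$ we have $u=0$, hence $p\le1$ and
$\Phi=0$. So $\dot p(t_E-)=0$ by \eqref{eq:drift}, and Lemma~\ref{lem:concave} shows that $p$
is strictly increasing on $(t_D-\delta,t_E)$. Then $p<1$ and $u=0$ just before $t_D$,
contradicting the definition of $t_D$.

Let $\alpha>0$ and suppose that $c(t_D)=m$, so that $t_D=t_E$. The definition of $t_D$
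requires $p(t_D-)\ge1$. Hence $\alpha<1$ and $\mu_E>0$, and \eqref{eq:drift} is negative.
The measure term in the equation for $p$ is non-positive, so $p$ is strictly decreasing just
before $t_D$. There $p>1$ and $u=\bar u$. It follows that
$\dot c(t_D-)=-(1-\alpha)\bar u\,i_u(t_D)<0$. Thus $c>m$ just before $t_D$, contradicting
feasibility.
\end{proof}

We can now conclude. If $\alpha>0$, then $c(t_D)<m$ gives $t_C<t_D$, and
Lemmas~\ref{lem:phases} and~\ref{lem:last} yield (a) and (c). If $\alpha=0$, then $t_D=t_E$
and \eqref{eq:tangent} gives $\rho(t_D)=\Gamma$. A phase at full capacity cannot end at
$t_D$, because it would give $\dot c(t_D-)=-\bar um<0$ with $c(t_D)=m$. So the policy is not
a single burst, and $t_B<t_C=t_D$. All four times are then determined by the data, which
proves (b) and completes the proof of Theorem~\ref{thm:five}. \qed

\subsection{Proof of Proposition~\ref{prop:both}}

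Here $c=i$ is of class $C^1$, so $g_0=\gamma m$ at every contact time.

\begin{enumerate}
\item Put $\Delta=\Gamma+\bar u-\beta s_0>0$. At full capacity $i_u$ decays at rate at least
$\Delta$. In particular, the assumption on $\theta_{\max}$ holds whenever
$i_0(1+\beta/\Delta)<m$. Without testing, $i_u-G(s)$ is constant, where
$G(s)=(\Gamma/\beta)\log s-s$ is strictly decreasing on $[\Gamma/\beta,s_0]$. Since
$i_u\le m$ on $[0,t_A]$, it follows that $s(t_A)\to s_0$ as $m\to0$, uniformly in $i_0$.

Suppose that $t_B=t_C$. Then $u=\bar u$ on $[t_A,t_D)$, so
$s(t_A)-s(t_D)\le\beta m/\Delta$. After $t_D$, $i_u$ grows to at least
$G(\Gamma/\beta)-G(s(t_D))$. This tends to $G(\Gamma/\beta)-G(s_0)>0$ as $m\to0$, which
contradicts feasibility for small $m$. Hence $t_B<t_C$, and the first alternative of (a) holds.

For small $m$, $i_u$ is strictly increasing on $[0,t_A]$, so $\gamma i_d\le\kappa i_u$ and
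$di/dt>0$ there. Thus $t_A$ is not a contact time, and $t_A<t_B$. The conditions
\eqref{eq:t0} and $\max_{[0,t_0]}c<m$ persist when the start of full testing is slightly
delayed, so $t_A=t^*>0$. Finally, $t_C<t_D$ by (c).

\item Let $M>i_0$ be the peak of $i$ without testing. By Lemma~\ref{lem:compare}, the
policies $\bar u$ and $\bar u\mathbf 1_{[0,\delta]}$, for any $\delta>0$, have peak below
$M$. So the assumption on $\theta_{\max}$ holds for $m$ near $M$, and the optimal cost tends
to zero as $m\uparrow M$. Optimal trajectories therefore converge locally uniformly to the
trajectory without testing. By \eqref{eq:end} their contact times stay bounded, so they
approach the set of times at which that trajectory attains $M$.

At such a time $t_M$ we have $g_0=\gamma M$ and $F\le0$, where $F=\beta(s-i_u)-\Gamma$ is
the function in \eqref{eq:F}. If $F(t_M)=0$, then \eqref{eq:cross} gives $g_0<\gamma M$ just
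before $t_M$. The function $e^{\gamma t}(i-M)$ would then decrease strictly to zero at $t_M$,
contradicting $i\le M$. So $F(t_M)<0$. For $m$ near $M$, every contact time of an optimal
policy thus has $g_0=\gamma m$ and $F<0$. By the last step in the proof of
Lemma~\ref{lem:release}, it is safe. Hence there is no contact before $t_D$, and the policy
is a single burst. \qed
\end{enumerate}

\subsection{Non-monotone transmission: proof of Theorem~\ref{thm:seasonal}}

\subsubsection{Optimality and uniqueness}

Let $u$ be feasible, put $U(t)=\int_0^tu$, and let $Z^\dagger$ be the set of contact times of
$u^\dagger$. Define
\[
\sigma=\log(s/s^\dagger),\qquad \xi=\log(i_u^\dagger/i_u).
\]
Feasibility gives $\xi\ge0$ on $Z^\dagger$. By the mean value theorem,
$\beta(s-s^\dagger)=A\sigma$ and $\beta(i_u^\dagger-i_u)=B\xi$ for measurable functions with
$0<A<\beta s_0$ and $0<B\le\beta m$ for $t>0$. The last inequality is strict outside
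$Z^\dagger$. Then
\begin{equation}\label{eq:osc}
\dot\sigma=B\xi,\qquad \dot\xi=-A\sigma+u-u^\dagger,\qquad \sigma(0)=\xi(0)=0 .
\end{equation}
We treat \eqref{eq:osc} as a linear system with given coefficients and use the classical
Pr\"ufer angle \citep{hartman}. For a non-zero solution $(\sigma_0,\xi_0)$ of the homogeneous
system, write $(\sqrt{s_0}\,\sigma_0,\sqrt m\,\xi_0)=R(\sin\varphi,\cos\varphi)$ with $R>0$.
Then
\begin{equation}\label{eq:angle}
0\le\dot\varphi=\sqrt{s_0/m}\,B\cos^2\varphi+\sqrt{m/s_0}\,A\sin^2\varphi
\le\sqrt{s_0m}\,\beta ,
\end{equation}
and the upper bound is strict outside $Z^\dagger$.

\begin{lemma}\label{lem:sigma}
Under (i) and (ii), $\sigma\ge0$ on $[0,\bar t\,]$ for every $\bar t\in Z^\dagger$.
\end{lemma}

\begin{proof}
On $[0,t_1)$ we have $u^\dagger=0$. Suppose that $L(0,t_1)\le\pi$. By \eqref{eq:angle}, a
homogeneous solution that starts from $(0,1)$ at any time in $[0,t_1]$ keeps
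$\varphi\in[0,\pi]$, and hence $\sigma_0\ge0$, until $t_1$. Since $u\ge0$, variation of
constants gives $\sigma\ge0$ on $[0,t_1]$.

Suppose instead that $\beta$ is non-increasing on $[0,t_1)$. For a smooth non-increasing
rate, Lemma~\ref{lem:compare} shows that the epidemic without testing has the smallest $s$ at
every time. Approximate $\beta$ in $L^1(0,t_1)$ by uniformly bounded, smooth, positive,
non-increasing rates. By Gronwall's inequality the trajectories converge uniformly on
$[0,t_1]$, so again $\sigma\ge0$ there.

Now consider a pause $(r_1,r_2)$, and let $(\sigma_0,\xi_0)$ be the homogeneous solution equal
to $(1,0)$ at $r_1$. Its angle starts at $\pi/2$. By (ii) and the strict bound in
\eqref{eq:angle}, it stays below $\pi$ on $[r_1,r_2]$. So $\sigma_0>0$ there, and
\[
k:=-\xi_0/\sigma_0=\sqrt{s_0/m}\,\tan(\varphi-\pi/2)
\]
is bounded on the pause. The Wronskian $W=\sigma_0\xi-\xi_0\sigma$ satisfies
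$W(r_1)=\xi(r_1)\ge0$ and $\dot W=\sigma_0u\ge0$. Therefore $\xi\ge-k\sigma$ on the pause,
whatever the sign of $\sigma$.

Define $k$ in this way on every pause, and put $k=0$ on $Z^\dagger$. Then $\xi\ge-k\sigma$ on
all of $[t_1,\bar t\,]$. Only finitely many pauses in this interval have $L>\pi/4$, and
$0\le k\le\sqrt{s_0/m}$ on the others, so $k$ is bounded. By \eqref{eq:osc},
$\dot\sigma\ge-Bk\sigma$. Hence $\sigma(t)\exp\int_{t_1}^tBk$ is non-decreasing on
$[t_1,\bar t\,]$, and it starts from $\sigma(t_1)\ge0$.
\end{proof}

As in \citet{acemoglu}, we obtain the cost by integrating the equation for $\log i_u$. For
$\bar t\in Z^\dagger$, equation \eqref{eq:osc} and Lemma~\ref{lem:sigma} give
\begin{equation}\label{eq:cost}
U(\bar t)-U^\dagger(\bar t)=\xi(\bar t)+\int_0^{\bar t}A\sigma\,dt\ \ge\
\int_0^{\bar t}A\sigma\,dt\ \ge\ 0 .
\end{equation}
Since $U$ is non-decreasing and $U^\dagger$ is constant on intervals outside $Z^\dagger$, we
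get $U\ge U^\dagger$ at all times. So $u^\dagger$ is optimal.

If $u$ has the same total cost, let $\bar t$ tend to $\sup Z^\dagger$ within $Z^\dagger$ in
\eqref{eq:cost}, taking $\bar t=\max Z^\dagger$ if $Z^\dagger$ is bounded. This gives
$\sigma=0$ on $[0,\sup Z^\dagger)$. By \eqref{eq:osc}, $\xi=0$ and $u=u^\dagger$ on that
interval. Equality of the costs forces $u=0$ afterwards, so $u=u^\dagger$.

\subsubsection{Sharpness of the constants}

We construct two families of instances in which $u^\dagger$ is not optimal. In the first,
$L(0,t_1)=\ell$ for an arbitrary $\ell\in(\pi,2\pi)$, and there is no pause. In the second,
$L(0,t_1)=1$ and there is one pause, of arbitrary normalized length $\ell\in(\pi/2,\pi)$.
We work in the variable $z=L(0,t)$, and primes now denote $d/dz$. The contact set will be
\[
K=[z_0,z_1]\ \text{ with }z_0=\ell,\qquad\text{or}\qquad
K=[1,2]\cup[z_0,z_1]\ \text{ with }z_0=2+\ell,
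\]
respectively, where $z_1$ is chosen in Step 1.

\emph{Step 1: a perturbation.} We find a function $\chi$ on $[0,z_1]$ with Lipschitz
derivative and $\chi(0)=\chi'(0)=0$ such that, with $w=\chi''+\chi$,
\begin{equation}\label{eq:chi}
w\ge0\ \text{ outside }K,\qquad \chi'>0\ \text{ on }K,\qquad \int_0^{z_1}w\,dz<0 .
\end{equation}
In the first case, take $w=\mathbf 1_{[0,\ell-\pi]}$ on $[0,z_0]$. Then
$\chi(z_0)=-1-\cos\ell<0$. In the second case, take $\chi=1-\cos z$ on $[0,1]$, let $\chi'$
decrease linearly to a small positive value on $[1,2]$, and take $w=0$ on $[2,z_0]$. If that
value is small enough, then $\chi(z_0)=\chi(2)\cos\ell+\chi'(2)\sin\ell<0$.

In both cases, add to $w$ a rectangular pulse of mass $|\chi'(z_0)|+1$ on a short interval
ending at $z_0$. If the interval is short enough, the new function has $\chi(z_0)<0$ and
$\chi'(z_0)>0$. For $z>z_0$ put
\[
\chi(z)=\chi(z_0)+\chi'(z_0)\,\frac{1-e^{-N(z-z_0)}}{N},
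\]
with $N$ so large that $\chi$ has a negative limit. Then
$\int_0^{z_1}w=\chi'(z_1)+\int_0^{z_1}\chi$ is negative for large $z_1$, which gives
\eqref{eq:chi}.

\emph{Step 2: an epidemic.} Fix $\Gamma>0$ and $s_0=1/2$, and put $m=\epsilon^2s_0$ for a
small $\epsilon>0$. Let $q(z)$ be the distance from $z$ to $K$. On $[0,z_1]$ define
\[
i_u^\dagger=m\,e^{-\epsilon q},\qquad
s^\dagger=s_0\exp\Big(-\epsilon\int_0^ze^{-\epsilon q}\Big),\qquad
\beta=\begin{cases}
2\Gamma/s^\dagger&\text{on }K,\\
\Gamma/(s^\dagger+\epsilon^2s_0q')&\text{outside }K.
\end{cases}
\]
Take $i_0=i_u^\dagger(0)$, define time by $dt=dz/(\epsilon s_0\beta)$, and put $\beta=\Gamma$
after $z_1$. For small $\epsilon$, the rate $\beta$ is positive, bounded and piecewise
continuous, and $z=L(0,t)$. In the variable $z$ the model reads
\begin{equation}\label{eq:z}
(\log s)'=-\frac{i_u}{\epsilon s_0},\qquad
(\log i_u)'=\frac{s-(\Gamma+u)/\beta}{\epsilon s_0}.
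\end{equation}
The pair $(s^\dagger,i_u^\dagger)$ solves \eqref{eq:z} with $u=\Gamma\mathbf 1_K$. After
$z_1$, $i_u$ decreases under every policy. Hence $u^\dagger=\Gamma\mathbf 1_K$ is the
threshold policy, and its contact set is $K$.

\emph{Step 3: a cheaper feasible policy.} Let $u=u^\dagger+\delta\,\epsilon s_0\beta w$ up to
$z_1$, and $u=0$ afterwards. By \eqref{eq:chi}, $u\ge0$ for small $\delta>0$, and the cost
changes by $\delta\int w\,dz<0$. Linearizing \eqref{eq:z} in $\delta$ gives
$\sigma=\delta\epsilon\chi_\epsilon+o(\delta)$ and $\xi=\delta\zeta_\epsilon+o(\delta)$,
uniformly on $[0,z_1]$, where
\[
\chi_\epsilon'=\frac{i_u^\dagger}{m}\,\zeta_\epsilon,\qquad
\zeta_\epsilon'=-\frac{s^\dagger}{s_0}\,\chi_\epsilon+w,\qquad
\chi_\epsilon(0)=\zeta_\epsilon(0)=0 .
\]
As $\epsilon\to0$, both ratios tend to $1$ uniformly, so $\zeta_\epsilon\to\chi'$ uniformly.
Fix $\epsilon$ so small that $\zeta_\epsilon>0$ on $K$. For small $\delta$ we then have
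$\xi>0$, and so $i_u<m$, on a fixed neighborhood of $K$ in $[0,z_1]$. On the rest of
$[0,z_1]$, $i_u^\dagger$ is bounded away from $m$, so $i_u<m$ there too. Thus $u$ is feasible
and strictly cheaper than $u^\dagger$. This completes the proof of
Theorem~\ref{thm:seasonal}. \qed

\subsubsection{The special cases of Section~\ref{sec:seasonal}}\label{sec:cases}

If $\beta$ is non-increasing, $\log i_u^\dagger$ is concave on any interval without testing.
It cannot fall below equal values at the two ends, so there is no pause.

If $\beta$ has period $P$, then $f(t)=\int_t^{t+P}(\beta s^\dagger-\Gamma)$ is
non-increasing, because $\dot f(t)=\beta(t)\big(s^\dagger(t+P)-s^\dagger(t)\big)\le0$. A pause
$(r_1,r_2)$ longer than $P$ would give
\[
f(r_1)=\log\frac{i_u^\dagger(r_1+P)}{m}<0<\log\frac{m}{i_u^\dagger(r_2-P)}=f(r_2-P),
\]
which is impossible.

For the numerical values, $\Gamma/\beta<0.56$. Before $t_1$, and while $s\ge0.9$, we have
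$-di_u/ds=1-\Gamma/(\beta s)>1/3$. So $s$ falls by at most $3m=0.06$, and it stays above
$0.9$ until $t_1$. Hence $d(\log i_u)/dt\ge0.34\,\beta$ on $[0,t_1]$, and
$L(0,t_1)\le\sqrt{0.02}\,(\log20)/0.34<1.3<\pi$.

\end{document}
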